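# Deferred Measurements and the Capacity Region of Bipartite and Tripartite Entanglement Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantum switch that distributes Bell pairs and three-qubit GHZ states to $k\ge3$ users over identical Poisson links, with $B$ memories per link. Vardoyan, Nain, Guha and Towsley found the capacity region for $B=1$ within a three-parameter class of policies. We optimize over all non-anticipating switching policies in the same model. For $B=1$ and no decoherence, the region is strictly larger than theirs, and its upper boundary has exactly $k$ explicit vertices. On this boundary qubits are wasted at a rate exponentially small in $k$, whereas in the earlier class the rate is bounded away from zero. We also find the exact region for $B=1$ under exponential storage cut-offs of any rate. For arbitrary $B$, $k\ge4$ and no decoherence, we determine the waste along the whole upper boundary up to factors that depend only on $k$. For $k=3$ we do so at the two endpoints and along a family of supporting lines.

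**Keywords:** quantum switch; capacity region; Markov decision process; threshold policy

## 1 Introduction

A quantum switch turns link-level Bell pairs into entanglement among its users. A Bell-state measurement (BSM) consumes qubits from two distinct links, and a GHZ measurement consumes qubits from three. The two services compete for the same qubits and memories. The capacity region is the set of rate pairs $(C_3,C_2)$ at which the switch can deliver tripartite and bipartite states.

Vardoyan, Nain, Guha and Towsley [1] studied this region for $k$ identical links. Their main result (Claim 2 of [1]) concerns one memory per link and policies that store qubits on at most two links. With unit generation rate per link, the upper boundary of their region is the broken line through

$$
\Big(0,\frac{k(k-1)}{2k-1}\Big),\qquad \frac{k(k-1)}{3k^2-4k+2}\,(k-2,\,2),\qquad \Big(\frac{k(k-1)(k-2)}{3k^2-6k+2},\,0\Big). \tag{1}
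$$

In this paper we remove the restriction on policies. A switch that defers its measurements keeps many links occupied, so a qubit arriving at a full memory usually finds partners. We measure the effect by the loss rate $L=k-2C_2-3C_3$, the rate at which qubits go unused.

For $B=1$ without decoherence, we prove that $k$ threshold policies give the vertices of the upper boundary (Claim 2). In particular, the largest bipartite rate is $\frac k2\big(1-\frac1{2^k-1}\big)$. With decoherence, a second threshold on the number of stored qubits suffices, which again gives the exact region (Claim 9).

For arbitrary $B$ without decoherence, we prove inner and outer bounds that match up to factors depending only on $k$ (Claim 8). The least loss is of order $(k-1)^{-(k-1)B}$. For $k\ge4$, the boundary point with bipartite rate $C_2$ has loss of order

$$
(k-1)^{-(k-1)B}\max\{C_2,\,z^{-(k-1)B}\}^{1-\gamma},\qquad z=\frac{\sqrt{4k-3}-1}{2},\quad \gamma=\frac{\ln(k-1)}{\ln z}.
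$$

Section 2 reviews related work and Section 3 states the model. Section 4 treats $B=1$, Section 5 arbitrary $B$, and Section 6 decoherence. Section 7 concludes.

## 2 Background and Related Work

The model comes from [1]. Besides (1), that paper gives the analogous region with decoherence and a partial, mainly numerical, study of a policy class for $B=2$. It already observes that a BSM should be performed when an arrival would otherwise be lost. Our policies extend this idea to any number of occupied links.

In [2], the same authors analyze a bipartite switch that measures as soon as it can. For identical links their formula gives a loss of $k(k-2)/(2(k-1)^{B+1}-k)$. Deferral therefore multiplies the decay exponent in $B$ by $k-1$. Multipartite switches with unlimited memory are analyzed in [3]. Mathieu [4] characterizes their stability for unequal links and shows that idling does not enlarge the stability region.

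Bhambay, Vasantam and Walton [5] characterize the capacity region of general switches with request queues and derive a scheduler from an average-reward Markov decision process. Tillman et al. [6] compute capacity regions by convex analysis. To our knowledge, neither the explicit optimal policies nor the finite-buffer bounds below have appeared before.

Several ingredients are borrowed:

- Threshold policies are known to be optimal in other matching models [7].
- Matching with the longest queues is studied in [8].
- A list of pending matchings is used in [9], and reduction to lazy algorithms is standard in online computation [10].
- The chain of Section 5 resembles a join-the-shortest-queue system, where pooling likewise multiplies the tail exponent by the number of queues [11, 12]. Its batch arrivals and boundary behavior differ, so we prove the tail bound directly.

## 3 System Description and Assumptions

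There are $k\ge3$ links. Each delivers qubits to the switch according to an independent Poisson process of rate $\mu$, and we take $\mu=1$. The switch starts empty and stores at most $B$ qubits per link. Each stored qubit expires at rate $\alpha\ge0$.

An *operation of size* $n\in\{1,2,3\}$ removes one qubit from each of $n$ distinct links. Sizes one, two and three are a discard, a BSM and a GHZ measurement. Operations are instantaneous and always succeed, and every pair and triple of users wants entanglement. Fidelity is not modeled.

An arrival at a full link is an *overflow*, and must be followed at once by an operation involving that link. As in [1], this operation may be a measurement.

A *policy* is any rule, possibly randomized and history dependent, that chooses operations without knowledge of the future. Let $N_j(T)$ count the operations of size $j$ up to time $T$. The *capacity region* $\mathcal R_B$ is the closure of the set of limits

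$$
(C_3,C_2)=\lim_{T\to\infty}\frac1T\,\mathbb E\,(N_3(T),N_2(T)).
$$

It is convex, since a policy may be drawn at random at time zero. It is downward closed in the nonnegative quadrant, since measurements may be replaced by discards. We write $C_2^*$ and $C_3^*$ for the largest values of the two coordinates.

## 4 System with Per-Link Buffer Size One

### 4.1 Description

For $B=1$, the state is the number $m$ of occupied links. A policy with *cap* $M$ acts only at overflows and when an arrival raises $m$ to $M+1$. We use two families.

- $\mathsf P_M$, for $1\le M\le k$, requests a BSM in both situations.
- $\mathsf T_{M,t}$, for $2\le M\le k$ and $2\le t\le M+1$, requests a GHZ measurement when the cap is exceeded. At an overflow, it requests a BSM if $m<t$ and a GHZ measurement if $m\ge t$.

If too few links are occupied to meet a request at an overflow, the surplus qubit is discarded. The points (1) come from $\mathsf P_1$, $\mathsf T_{2,3}$ and $\mathsf T_{2,2}$. Cap $k$ is never exceeded, and we abbreviate $\mathsf T_{k,t}$ to $\mathsf T_t$.

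Let $\alpha=0$. Under $\mathsf T_t$ the chain is irreducible on $\{1,\dots,k\}$. Balancing the flow between $\{1,\dots,m\}$ and its complement gives

$$
(k-m)\pi_m=(m+1)\pi_{m+1}+(m+2)\pi_{m+2}\mathbf 1\{t\le m+2\le k\},\qquad 1\le m<k, \tag{2}
$$

except that the first term on the right is absent when $t=2$ and $m=1$. Define

$$
u_k=u_{k-1}=1,\qquad u_m=u_{m+1}+\frac{k-m-1}{m+1}\,u_{m+2}\quad(1\le m\le k-2).
$$

Substitution shows that (2) is solved by $a_m=\binom km u_{\max(m,\,t-2)}$, with $a_1$ replaced by $k(u_1-u_2)$ when $t=2$. The rate pair of $\mathsf T_t$ is therefore

$$
v_t=\frac1{a_1+\dots+a_k}\Bigg(\sum_{m=\max(t,3)}^k m\,a_m,\ \ \sum_{m=2}^{t-1}m\,a_m\Bigg),\qquad 2\le t\le k+1. \tag{3}
$$

### 4.2 Numerical Results

For $k=4$, the points (1) are $(0,\frac{12}7)$, $(\frac{12}{17},\frac{12}{17})$ and $(\frac{12}{13},0)$. Formula (3) gives

$$
v_5=(0,\tfrac{28}{15}),\quad v_4=(\tfrac{12}{55},\tfrac{84}{55}),\quad v_3=(\tfrac{48}{67},\tfrac{48}{67}),\quad v_2=(\tfrac{16}{17},0).
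$$

The table compares the endpoints for several values of $k$.

| $k$ | $C_2^*$, class of [1] | $C_2^*$, all policies | $C_3^*$, class of [1] | $C_3^*$, all policies |
|---|---|---|---|---|
| 3 | 1.200 | 1.286 | 0.545 | 0.545 |
| 4 | 1.714 | 1.867 | 0.923 | 0.941 |
| 5 | 2.222 | 2.419 | 1.277 | 1.329 |
| 10 | 4.737 | 4.995 | 2.975 | 3.179 |

### 4.3 Analysis

We prove the first claim for all $\alpha$, since it is used again in Section 6.

**Claim 1.** *Let $B=1$, $\alpha\ge0$ and $w_2,w_3\ge0$. The maximum of $w_2C_2+w_3C_3$ over $\mathcal R_1$ is attained by some $\mathsf P_M$ or $\mathsf T_{M,t}$. If $\alpha=0$, it is attained by some $\mathsf T_t$.*

*Proof.* **Step 1: the optimality equation.** Give reward $w_n$ to an operation of size $n$, with $w_1=0$. Uniformize at rate $\Lambda=k(1+\alpha)+1$, and take as decision states the configurations just after an event.

This finite Markov decision process is communicating: each state can be reached from each other one under some policy. The average-reward optimality equation of such a process has a solution with constant gain [13, Chapters 8–9]. At an overflow, an operation involving the overflowing link can be performed first. We thus obtain a number $g$ and functions $V,h$ on $\{0,\dots,k\}$ and $\tilde V$ on $\{1,\dots,k\}$ such that

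$$
\begin{aligned}
V(m)&=\max\Big\{h(m),\ \max_{n\le m}\,[w_n+V(m-n)]\Big\},\\
\tilde V(m)&=\max_{n\le m}\,[w_n+V(m+1-n)],\\
\Lambda h(m)&=-g+(k-m)V(m+1)+m\tilde V(m)+\alpha mV(m-1)+(1+\alpha(k-m))V(m).
\end{aligned}\tag{4}
$$

Here $n\in\{1,2,3\}$, $\tilde V(m)$ is the value at an overflow, and terms with coefficient zero are omitted.

Put $\Delta_m=V(m)-V(m-1)$ and $\rho_m=\tilde V(m)-V(m)$, with $\Delta_0=\rho_0=0$. Thus $\rho_m$ is the largest of

$$
0,\qquad w_2-\Delta_m\ \ (\text{if } m\ge2),\qquad w_3-\Delta_m-\Delta_{m-1}\ \ (\text{if } m\ge3).
$$

By (4), $V$ and $\tilde V$ are nondecreasing, and $\rho_m\le\Delta_{m+1}$ for $m<k$. The inequality $h(m)\le V(m)$ reads

$$
(k-m)\Delta_{m+1}\le g+\alpha m\Delta_m-m\rho_m. \tag{5}
$$

Under any policy, (4) and (5) make the accumulated reward plus $V(m(T))-gT$ a supermartingale. Hence $w_2C_2+w_3C_3\le g$ on $\mathcal R_1$. A policy attains $g$ if its operations attain the maxima in (4) and it waits only in states where (5) is an equality.

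**Step 2: the cap.** If $\alpha=0$ and $n\le m$, then

$$
\begin{aligned}
\Lambda[h(m)-h(m-n)]={}&(k-m)[V(m+1)-V(m+1-n)]+n[\tilde V(m)-V(m+1-n)]\\
&+(m-n)[\tilde V(m)-\tilde V(m-n)]+[V(m)-V(m-n)].
\end{aligned}
$$

Each bracket on the right is at least $w_n$, so $h(m)\ge w_n+h(m-n)$. By induction, $V=h$. In this case set $M=k$.

If $\alpha>0$, let $M$ be the least integer in $[1,k-1]$ such that

$$
V(M+1)-V(M+1-n)=w_n\quad\text{for some } n\in\{2,3\},\ n\le M+1, \tag{6}
$$

and set $M=k$ if there is none. The function $h$ is nondecreasing, because

$$
\begin{aligned}
\Lambda[h(m)-h(m-1)]={}&(k-m)\Delta_{m+1}+\rho_m+(m-1)[\tilde V(m)-\tilde V(m-1)]\\
&+\alpha(m-1)\Delta_{m-1}+(1+\alpha(k-m))\Delta_m .
\end{aligned}
$$

For $1\le m\le M$ we have $V(m)=\max\{h(m),V(m-1)\}$, so $V(m)=h(m)$ by induction.

In both cases, (5) is an equality for $m\le M$, and either $M=k$ or (6) holds.

**Step 3: if $1\le m\le M$, $\rho_m=0$ and $\Delta_m>0$, then $m<k$ and $\Delta_{m+1}>\Delta_m$.** Let $j$ be the largest index in $[0,m-1]$ with $\Delta_j\le\Delta_m$. Then $\Delta_{j+1}\ge\Delta_m$, and

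$$
(k-m)\Delta_{m+1}=g+\alpha m\Delta_m\ge g+\alpha j\Delta_j-j\rho_j=(k-j)\Delta_{j+1}>(k-m)\Delta_m .
$$

This gives both conclusions.

**Step 4: a measurement attains $\rho_m$ for $3\le m\le M$.** Call $m\ge3$ *bad* if $\Delta_m>w_2$ and $\Delta_m+\Delta_{m-1}>w_3$. Suppose that some $m\le M$ is bad. Then $\rho_m=0$, so $m<k$ and $\Delta_{m+1}>\Delta_m$ by Step 3.

We also have $\Delta_{m+1}\ge\Delta_{m-1}$. This is clear if $\Delta_m\ge\Delta_{m-1}$. Otherwise $\Delta_{m-1}>w_2$, and Step 3 shows that $\rho_{m-1}>0$. This forces $m\ge4$ and $\Delta_{m-1}+\Delta_{m-2}<w_3$, hence $\Delta_{m-2}<\Delta_m$. Comparing (5) at $m$ and $m-2$ then gives $(k-m)\Delta_{m+1}\ge(k-m+2)\Delta_{m-1}$.

It follows that $m+1$ is bad. By induction, $M<k$ and $M+1$ is bad, which contradicts (6).

**Step 5: the threshold.** Let $\delta=w_3-w_2$, $f_m=\delta-\Delta_m$ and $A=k\delta-g$. At an overflow in state $m\ge3$, the advantage of a GHZ measurement over a BSM is $f_{m-1}$.

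For $2\le m\le M$, write $\rho_m=w_2-\Delta_m+\tau_m$. Then $\tau_m\ge0$, and Step 4 gives $\tau_m=\max(f_{m-1},0)$ for $m\ge3$. The equality (5) becomes

$$
R_m:=\frac{k-m}{m}f_{m+1}=(1+\alpha)f_m+\tau_m+\frac Am+w_2-(2+\alpha)\delta,\qquad 2\le m\le M,
$$

where $R_k=0$. We show that

$$
\text{if } A>0,\text{ then no } m\in[3,M]\text{ satisfies } f_m\le\min(0,f_{m-1}). \tag{7}
$$

For such an $m$ we would have $R_{m-1}\le0$ and

$$
R_m-R_{m-1}\le(1+\alpha)(f_m-f_{m-1})+\max(f_{m-1},0)-\frac A{m(m-1)}<0 .
$$

Thus $R_m<R_{m-1}\le0$, which implies $m<k$ and $f_{m+1}<f_m\le0$. Iterating gives $M<k$ and $f_{M+1}<f_M\le\min(0,f_{M-1})$. In particular, $\Delta_{M+1}>\max(\delta,\Delta_{M-1})$. Since $\Delta_M+\Delta_{M-1}\ge w_2$ by (4), we get

$$
\Delta_{M+1}+\Delta_M>w_2,\qquad \Delta_{M+1}+\Delta_M+\Delta_{M-1}>w_3 .
$$

This contradicts (6) and proves (7).

For $1\le j\le M$, the equality (5) at $j-1$ and the bound $\rho_{j-1}\le\Delta_j$ give $g\le k\Delta_j$, that is, $A\ge kf_j$. By (7), $f_j>0$ therefore implies $f_{j+1}>0$ whenever $2\le j<M$.

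**Step 6: the policy.** Use cap $M$, with a measurement of the size $n$ in (6) if $M<k$. At an overflow, act as follows.

- In state 1, discard.
- In state 2, perform a BSM if $\Delta_2\le w_2$, and discard otherwise.
- In state $m\ge3$, perform a GHZ measurement if $f_{m-1}>0$, and a BSM otherwise.

This policy attains $g$. By Step 5, the states in which an overflow causes a GHZ measurement form a possibly empty interval ending at $M$. If $\Delta_2>w_2$ and $M\ge3$, then $\Delta_3>w_2$ by Step 3 and $\Delta_2+\Delta_3\le w_3$ by Step 4. So $f_2>0$, and the interval is $[3,M]$. The policy is thus some $\mathsf T_{M,t}$ when $M=k$ or $n=3$.

Finally, let $M<k$ and $n=2$. If $M=2$, then $\Delta_2\le w_2$ by (6). If $M\ge3$, then $w_2+\Delta_{M-1}=V(M+1)-V(M-2)\ge w_3$, so $f_{M-1}\le0$. The interval is then empty, and hence $\Delta_2\le w_2$. In these cases, and trivially for $M=1$, the policy is $\mathsf P_M$. ∎

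**Claim 2 (capacity region for $B=1$).** *Let $\alpha=0$. Then $\mathcal R_1$ is the convex polygon whose vertices are, in order, the origin and the points $v_2,v_3,\dots,v_{k+1}$ of (3). In particular,*

$$
C_2^*=\frac k2\Big(1-\frac1{2^k-1}\Big).
$$

*Proof.* By Claim 1, $\mathcal R_1$ is the downward closure of the convex hull of the $v_t$. It remains to show that all of these points are vertices, in the stated order.

Fix $(w_2,w_3)\neq(0,0)$ and keep the notation above. Then $g>0$, and (5) gives $\Delta_2=g/(k-1)>0$. Since $\mathsf T_t$ is irreducible on $\{1,\dots,k\}$, averaging (5) shows that it is optimal exactly when its choices attain $\rho_m$ in all these states. If $w_3=0$, then every $f_m$ is negative, so only $\mathsf T_{k+1}$ is optimal. If $w_2=0$, then $\Delta_2>w_2$, so only $\mathsf T_2$ is optimal.

Now suppose that $\mathsf T_t$ and $\mathsf T_{t'}$ are both optimal, with $t'\ge t+2$.

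- If $t=2$, then $\rho_2=0$ and $\Delta_2=w_2$. Step 3 gives $\Delta_3>w_2$, so the BSM of $\mathsf T_{t'}$ in state 3 is not optimal, a contradiction.
- If $t\ge3$, then $f_{t-1}=f_t=0$. Hence $2\delta=\Delta_{t-1}+\Delta_t\ge w_2$, which means $w_2/2\le w_3/3\le\delta$. As $\mathsf T_t$ has positive loss, $g<kw_3/3\le k\delta$. So $A>0$, contradicting (7).

The upper boundary therefore runs from $v_2$ to $v_{k+1}$, and adjacent vertices on it have consecutive indices. It must pass through every $v_t$ in order. For $t=k+1$ we have $a_m=\binom km$, so $L=\pi_1=k/(2^k-1)$, which gives $C_2^*$. ∎

**Claim 3.** *Let $\alpha=0$ and $k\ge8$. Every point of the upper boundary of $\mathcal R_1$ has $L\le3\cdot2^{-\lfloor(k-8)/10\rfloor}$. Every point of the region bounded by (1) has $L>1/3$.*

*Proof.* For $m\le(k-8)/5$, equation (2) gives $\pi_m\le\frac12\max(\pi_{m+1},\pi_{m+2})$. Starting from $m\le2$, this can be applied $\lfloor(k-8)/10\rfloor$ times. Every $\mathsf T_t$ has $L\le\pi_1+2\pi_2$, and $L$ is affine, so the first statement follows. The losses at the points (1) are

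$$
\frac k{2k-1},\qquad\frac{k^2}{3k^2-4k+2},\qquad\frac{k(3k-4)}{3k^2-6k+2},
$$

and each exceeds $1/3$. ∎

## 5 System with Arbitrary Per-Link Buffer Size

Throughout this section, $\alpha=0$. Let $d=k-1$, let $z\ge1$ solve $z^2+z=d$, and put

$$
\lambda_b=z^{-db}\quad(k\ge4),\qquad\qquad\lambda_b=\frac1{b+1}\quad(k=3).
$$

The letters $c$ and $K$ denote positive constants, which may change from line to line and never depend on a buffer size. We write $\asymp$ for equality up to factors depending only on $k$.

### 5.1 Description

For $n\in\{2,3\}$ with $n<k$, define the *deficit chain* on vectors $y$ of $k$ nonnegative integers, started at $0$. An arrival at link $i$ lowers $y_i$ by one if $y_i>0$. If $y_i=0$, it raises the $n-1$ smallest of the other coordinates by one, with ties broken uniformly. Some coordinate is always zero, and the chain is irreducible on the states it can reach.

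The policy $\mathsf D_n(b)$ uses $b\ge0$ memories per link. After filling them, it runs the deficit chain and keeps $\max(b-y_i,0)$ qubits at link $i$.

- An arrival that finds $1\le y_i\le b$ is stored. One that finds $y_i>b$ is discarded.
- An arrival that finds $y_i=0$ is measured with one qubit from each of the $n-1$ selected links, provided all of them have one. Otherwise it is discarded, together with one qubit from each selected link that has one.

For $k=3$, we instead let $\mathsf D_3(b)$ perform a GHZ measurement whenever it can, and discard at overflows. Let $L_n(b)$ be the loss rate of $\mathsf D_n(b)$.

To mix the two services, we will run $\mathsf D_3$ on $b$ memories per link and pass the qubits it would discard to $\mathsf D_2$, which runs on the other $B-b$.

### 5.2 Analysis

Call a policy *lazy* if it acts only at overflows, and then performs exactly one operation.

**Claim 4.** *For every policy there is a lazy policy, with the same buffer size, that performs the same operations with a delay and is never more than $kB$ operations behind.*

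*Proof.* Simulate the given policy, and list the operations it has performed that have not yet been carried out. The real stock equals the simulated stock plus the qubits of the listed operations. At a real overflow of link $i$, the real stock there is $B+1$. Once the simulated policy has reacted, its stock there is at most $B$. So some listed operation involves link $i$. It is feasible, and we carry it out. The list has at most $kB$ entries, because each holds at least one stored qubit. ∎

**Claim 5.** *Every point of $\mathcal R_B$ satisfies $L\ge\frac12d^{-dB}$ and*

$$
C_2+d^{\,d(B-b)}L\ge\frac{\lambda_b}{4z},\qquad b=0,1,\dots,B .
$$

*Proof.* By Claim 4 we may take the policy to be lazy. After an initial period of finite mean, the number $F$ of full links is always at least one. The number $H$ of empty memories is then at most $N=dB$. Overflows occur at rate $F$, and an operation of size $n$ raises $H$ by $n-1$. Other arrivals lower $H$ by one and occur at rate $k-F\le dF$.

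Pass to a sequence of time horizons along which the expected rates of all transitions converge. Let $S_h$ be the rate of overflows that find $H\ge h$. Then $S_{-1}=S_0\ge1$ and $S_{N+1}=0$.

For $h\ge0$, count the crossings of all edges $\{j,j+1\}$ with $j\ge h$. Downward crossings occur at rate at most $dS_{h+1}$. The rate of upward crossings is the rate of measurements that find $H\ge h$, plus the rate of GHZ measurements that find $H\ge h-1$. The two crossing rates are equal. Writing $E=2L+C_2$, we obtain

$$
dS_{h+1}\ge S_h-L,\qquad\qquad dS_{h+1}\ge S_h+S_{h-1}-E .
$$

Iterating the first inequality down from $S_{N+1}=0$ gives $S_h\le2d^{N-h}L$. The case $h=0$ is the first assertion. Induction on the second inequality, starting from $h=-1,0$, gives

$$
S_h\ge z^{-h-1}-\frac E{d-2}\quad(k\ge4),\qquad\qquad S_h\ge1-\frac{(h+1)E}3\quad(k=3).
$$

Take $h=db$ and put $J=C_2+d^{\,d(B-b)}L$, so that $S_h\le2J$ and $E\le2J$. For $k\ge4$ we get $z^{-db-1}\le4J$. For $k=3$, where $z=1$, we get $1\le2J+\frac23(2b+1)J\le4(b+1)J$. ∎

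For the matching inner bound we need the tail of the deficit chain. Let $z_2=d$ and $z_3=z$, so that $z_n+\dots+z_n^{n-1}=d$, and $z_n>1$ when $n<k$.

**Claim 6.** *For $n\in\{2,3\}$ with $n<k$, the deficit chain is positive recurrent. In steady state, $\mathbb P(\max_iy_i\ge b)\le Kz_n^{-db}$ for all $b\ge0$.*

*Proof.* Let $Q$ be the generator and $0=y_{(1)}\le\dots\le y_{(k)}=Y$ the ordered coordinates. Let $H=\sum_iy_i$, and let $F$ count the zero coordinates. Then $H\le dY$, and $H\le(d-1)Y$ when $F\ge2$. Constants in this proof may also depend on the parameter $\theta$.

**Step 1: a drift inequality.** We find $\theta_0>d\ln z_n$ such that, for each $\theta\in(0,\theta_0]$, some function $U\ge e^{\theta Y}$ satisfies

$$
QU\le-cU+Ke^{\theta H/d}. \tag{8}
$$

Let $U_1=\sum_ie^{\theta y_i}$. Each positive coordinate falls at rate one, and only coordinates of size at most $y_{(n)}$ can rise. Hence

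$$
QU_1\le-cU_1+Ke^{\theta y_{(n)}}. \tag{9}
$$

For $n=2$ this is (8), since $y_{(2)}\le H/d$. For $n=3$, put

$$
G=\frac{2H-3y_{(2)}}{2k-5},\qquad U_2=e^{\theta G},\qquad s=e^{\theta/(2k-5)}.
$$

The numerator of $G$ equals $2\sum_{i\ge3}y_{(i)}-y_{(2)}$, so $G\ge y_{(3)}$.

Suppose first that $y_{(2)}<y_{(3)}$. An arrival at either of the two lowest links raises the numerator by one, and any other arrival lowers it by two. Therefore $QU_2=\psi(s)U_2$, where

$$
\psi(s)=2s+\frac{k-2}{s^2}-k=\frac{(s-1)\,\big(2s^2-(k-2)(s+1)\big)}{s^2}.
$$

The function $\psi$ is convex and $\psi(1)=0$. Also $\psi(z)<0$, because $k-2=z^2+z-1>z^2$ and $z+1>2$. Since $d\le2k-5$, there is $\theta_0>d\ln z$ with $\psi(s)<0$ for all $\theta\in(0,\theta_0]$.

Suppose next that $y_{(2)}=y_{(3)}$. The jumps of $G$ are bounded, so $QU_2\le KU_2$. Here $H\le2y_{(2)}+(k-3)Y$, which gives

$$
G\le\kappa\,\frac Hd+(1-\kappa)Y,\qquad\kappa=\frac d{2(2k-5)}\in(0,1).
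$$

By Young's inequality, $U_2\le\varepsilon U_1+K_\varepsilon e^{\theta H/d}$ in such states, for any $\varepsilon>0$.

Combining the two cases, for every $\varepsilon>0$ and in every state,

$$
QU_2\le-cU_2+\varepsilon U_1+K_\varepsilon e^{\theta H/d},
$$

with $c$ independent of $\varepsilon$. The last term of (9) is at most $KU_2$. So $U=U_1+K'U_2$ satisfies (8), if we choose first $K'$ large and then $\varepsilon$ small.

**Step 2: exponential moments.** Let $0<\theta<d\ln z_n$ and $x=e^{\theta/d}\in(1,z_n)$. When $F=1$,

$$
Qx^H=\Big(x^{n-1}+\frac dx-k\Big)x^H=\frac{(x-1)(x+\dots+x^{n-1}-d)}{x}\,x^H ,
$$

and the coefficient is negative. When $F\ge2$, we have $Qx^H\le Kx^H$ and $x^H\le U^{(d-1)/d}$. So $Qx^H\le-cx^H+\varepsilon U+K_\varepsilon$ in every state, for any $\varepsilon>0$.

Adding a large multiple of $x^H$ to $U$ and using (8) yields a function $W\ge e^{\theta Y}$ with $QW\le-cW+K$. For an irreducible chain with bounded rates, such an inequality for a function with finite sublevel sets implies positive recurrence and $\mathbb EW<\infty$ [14]. Thus $\mathbb Ee^{\theta Y}<\infty$ for all $\theta<d\ln z_n$.

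**Step 3: the tail of $H$.** Let $p_h=\mathbb P(H=h)$ and $q_h=\mathbb E[(F-1)\mathbf 1\{H=h\}]$. Balancing the crossings between $h$ and $h+1$ gives

$$
d\,p_{h+1}=q_{h+1}+\sum_{j=0}^{n-2}(p_{h-j}+q_{h-j}),\qquad h\ge0.
$$

Multiply by $z_n^{h+1}/d$. The weights $z_n^{j+1}/d$ sum to one, so $z_n^{h+1}p_{h+1}$ is a convex combination of earlier terms of the same sequence, plus an error. The errors have a finite sum, because Step 2 gives

$$
\sum_hz_n^hq_h\le d\,\mathbb E\,z_n^{(d-1)Y}<\infty .
$$

Hence $p_h\le Kz_n^{-h}$.

**Step 4: the tail of $Y$.** Take $\theta=\theta_0$ in (8), and put $\beta=d\ln z_n/\theta_0<1$. For $a\ge1$, the function $Q\min(U,a)$ has stationary mean zero, since $\min(U,a)$ is bounded. It is at most $QU$ on the finite set $\{U\le a\}$, and at most zero elsewhere. Using (8), the bound $e^{\theta H/d}\le U$ and Step 3,

$$
\mathbb E[U;\,U\le a]\le K\,\mathbb E\big[e^{\theta H/d};\,e^{\theta H/d}\le a\big]\le Ka^{1-\beta}.
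$$

So $\mathbb P(a/2<U\le a)\le Ka^{-\beta}$, and summing over dyadic intervals gives $\mathbb P(U\ge a)\le Ka^{-\beta}$. Taking $a=e^{\theta b}$ completes the proof. ∎

**Claim 7.** *For $k\ge3$ and $b\ge0$, we have $L_2(b)\le Kd^{-db}$ and $L_3(b)\le K\lambda_b$. For $0\le b\le B$, some point of $\mathcal R_B$ has*

$$
C_2\le K\lambda_b,\qquad L\le K\lambda_b\,d^{-d(B-b)}.
$$

*Proof.* For $n<k$, the policy $\mathsf D_n(b)$ discards at most $n$ qubits per arrival, and only when $\max_iy_i\ge b$. Claim 6 gives the first two bounds in this case.

For $n=k=3$, let $x_i$ be the stock of link $i$ and $\Phi=\sum_{i<j}(x_i-x_j)^2$. Arrivals raise $\Phi$ at mean rate 6, and GHZ measurements leave it unchanged. A discard lowers one stock from $b+1$ to $b$ while another is zero, so it lowers $\Phi$ by at least $2b+2$. As $\Phi$ is bounded, $L_3(b)\le3/(b+1)$.

For the last assertion, fill all memories and divide them into two layers. The first runs the lazy version of $\mathsf D_3(b)$ from Claim 4, and the second runs $\mathsf D_2(B-b)$. Arrivals go to the first layer until it is about to discard one. That qubit goes to the second layer instead, as do all later arrivals until the deficit chain of the second layer returns to $0$. The first layer then resumes. It sees independent uniform link labels, so its long-run discard fraction is almost surely $\eta=L_3(b)/k$.

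Each activation of the second layer is a regeneration cycle of its deficit chain. By symmetry, the numbers of arrivals, BSMs and discards in successive cycles are independent and identically distributed, whichever link starts the cycle. The mean number $\nu$ of arrivals in a cycle is finite by Claim 6 and depends only on $k$. By the renewal-reward theorem, the mean number of discards is $\nu L_2(B-b)/k$.

By the strong law of large numbers all rates exist, and cycles begin at rate $k\eta/(1+\eta(\nu-1))\le L_3(b)$. Therefore

$$
C_2\le\nu L_3(b),\qquad L\le\frac\nu k\,L_3(b)\,L_2(B-b).\qquad∎
$$

**Claim 8 (capacity region for arbitrary $B$).** *Let $\alpha=0$ and $k\ge3$. Uniformly in $B\ge1$ and $b\in\{0,\dots,B\}$,*

$$
\min_{\mathcal R_B}\big(C_2+d^{\,d(B-b)}L\big)\asymp\lambda_b,\qquad k-2C_2^*\asymp d^{-dB},\qquad k-3C_3^*\asymp\lambda_B .
$$

*If $k\ge4$ and $\gamma=\ln d/\ln z$, then uniformly in $B\ge1$ and $0\le r\le C_2^*$,*

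$$
k-2r-3\max\{C_3:(C_3,r)\in\mathcal R_B\}\ \asymp\ d^{-dB}\max\{r,z^{-dB}\}^{1-\gamma}. \tag{10}
$$

*Proof.* The first three estimates follow from Claims 5 and 7. For the lower bound on $k-3C_3^*$, apply Claim 5 with $b=B$ to the point $(C_3^*,0)$.

For (10), let $\varphi(x)=d^{-dB}x^{1-\gamma}$ and $\bar r=\max(r,\lambda_B)\le k/2$. The function $\varphi$ is decreasing, and $\varphi(\lambda_b)=\lambda_bd^{-d(B-b)}$.

*Lower bound.* If $8zr>1$, then $L\ge\frac12d^{-dB}\ge c\,\varphi(\bar r)$. Otherwise, take the largest $b\le B$ with $\lambda_b\ge8zr$. Then $\lambda_b\le8z^{d+1}\bar r$, and Claim 5 gives $L\ge\varphi(\lambda_b)/(8z)\ge c\,\varphi(\bar r)$.

*Upper bound.* Fix a constant $K_0\ge k$ that is valid in Claim 7. If $r<K_0\lambda_B$, use $\mathsf D_3(B)$. Otherwise, use the two-layer policy with the least $b$ such that $K_0\lambda_b\le r$. Then $1\le b\le B$ and $\lambda_b>z^{-d}r/K_0$. Either choice gives a point with $C_2\le r$ and $L\le K\varphi(\bar r)$. The point $(0,C_2^*)$ also has $L\le Kd^{-dB}\le K\varphi(\bar r)$. A convex combination of the two has $C_2=r$. ∎

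Claim 8 also quantifies the advantage over time-division multiplexing. Fix $r\in(0,k/2)$ and let $B$ grow. Time-sharing between the two optimal endpoints loses qubits at a rate of order $\lambda_B$. The best policy with $C_2=r$ loses them at a rate of order $d^{-dB}$, which is exponentially smaller. This includes $k=3$, by using Claim 7 with a fixed $b$.

## 6 Modeling Decoherence and Storage Cut-Off Times

We return to $B=1$ and allow $\alpha>0$. Storage now has a cost, so caps below $k$ must be considered.

For a policy of Section 4.1, let $n_m$ be the size of its operation at an overflow in state $m$, and $n$ the size used when the cap is exceeded. With $\pi_{M+1}=0$, flow balance gives, for $0\le m<M$,

$$
\begin{aligned}
(k-m)\pi_m={}&(m+1)\big(\alpha+\mathbf 1\{n_{m+1}\ge2\}\big)\pi_{m+1}+(m+2)\mathbf 1\{n_{m+2}=3\}\,\pi_{m+2}\\
&+(k-M)\mathbf 1\{m\ge M+1-n\}\,\pi_M .
\end{aligned}\tag{11}
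$$

Backward recursion and normalization determine $\pi$, and then

$$
C_j=\sum_{m=1}^Mm\,\pi_m\mathbf 1\{n_m=j\}+(k-M)\,\pi_M\mathbf 1\{n=j\},\qquad j=2,3. \tag{12}
$$

**Claim 9 (capacity region for $B=1$ with decoherence).** *For all $k\ge3$ and $\alpha\ge0$, $\mathcal R_1$ is the downward closure of the convex hull of the points (12) of the policies $\mathsf P_M$ and $\mathsf T_{M,t}$. For $\alpha\le1/10$, it strictly contains the region found in [1].*

*Proof.* A compact, convex, downward closed subset of the quadrant is determined by its maxima in nonnegative directions. So the first statement follows from Claim 1.

The largest bipartite rate in [1] is $g_1=k(k-1)/(2k-1+\alpha)$. For $\mathsf P_3$, equations (11) and (12) read

$$
(k-2)\pi_2=(k+3\alpha)\pi_3,\quad(k-1)\pi_1=2(1+\alpha)\pi_2,\quad k\pi_0=\alpha\pi_1,\quad C_2=2\pi_2+k\pi_3 .
$$

Together with $\sum_m\pi_m=1$, they give

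$$
\frac{(k-2)(2k-1+\alpha)}{\pi_3}\,(C_2-g_1)=(k-2)\big(k-\alpha(2k-3)\big)-2\alpha(k+\alpha)(k+3\alpha).
$$

The right side decreases in $\alpha$. At $\alpha=1/10$ it equals $0.6k^2-1.38k-0.606$, which is positive for all $k\ge3$. ∎

The range $\alpha\le\mu/10$ is the one that [1] regards as realistic.

## 7 Conclusion

With one memory per link, we found the exact bipartite-tripartite capacity region over all switching policies, for every $k\ge3$ and every cut-off rate. Threshold policies generate the region. They improve strictly on the class of [1] whenever $\alpha\le\mu/10$, using the same hardware.

For larger buffers without decoherence, we found the least loss up to factors depending only on $k$. This covers the whole boundary when $k\ge4$, and the endpoints and a family of supporting lines when $k=3$. We have not determined the exact boundary for $B\ge2$, or the effect of decoherence in that case. Deferral also lengthens storage times, and its effect on fidelity lies outside this model.
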